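\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theo}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{deff}{Definition}

\begin{document}

\title{\LARGE Stabilization of mosquito extinction by backstepping: a short proof by comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reduced, two-compartment model of the sterile insect technique is studied under the non-negative backstepping feedback of Cristofaro and Rossi. We give a short proof of their theorem that, for gains in a prescribed range, this feedback makes the extinction equilibrium globally exponentially stable. No Lyapunov function is needed. The shortage of sterile males, the females and the sterile males are estimated in turn, each by a scalar linear differential inequality. The argument also covers the endpoint values of the gains and yields a larger guaranteed convergence rate.
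\end{abstract}

\section{Introduction}
The sterile insect technique reduces a mosquito population through releases of sterilized males, whose matings produce no offspring. A feedback law for the release rate should be non-negative, should drive the population to extinction, and should vanish together with it. Impulsive laws were designed in \cite{BCDV} and optimal releases were studied in \cite{ADPV19,ADPV22}. Backstepping was applied to a four-compartment model in \cite{AAC}, and to a reduced model by Cristofaro and Rossi \cite{CR}.

This note concerns the main result of the latter work, \cite[Theorem 2]{CR}, which states that a truncated backstepping law globally exponentially stabilizes the reduced model. The original proof first builds a quadratic Lyapunov function for the untruncated law. It then repeats the Lyapunov analysis for the truncated law, discussing the signs of three quantities, and finally deals with large populations.

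We replace both Lyapunov analyses by one observation: \emph{the sterile males need not track their target, since exceeding it does no harm.} Only an upper bound for the shortage $z$, the target minus the actual density, is required. The truncation and the cross term of the backstepping design can only increase the release. They can therefore be dropped, leaving $\dot z\le-\eta z$ once the female density is below a threshold, where $\eta$ is a gain of the controller. The decay of the two populations follows by two more integrations.

The feedback, the inequality that makes it non-negative, the treatment of large populations and the passage from females to sterile males are due to \cite{CR}; all that we need is proved again below. The closest precedent for our observation is the work of Bliman \cite{Bliman} on other feedback laws for the four-compartment model. He considers a one-sided inequality of the same form \cite[Eq.~(7)]{Bliman}, notes that it need not bring the ratio of sterile to wild males above a threshold, and goes on to control that ratio; see also \cite{Agbo}. Here no ratio has to be estimated, because $z$ enters the equation for the females additively, with a bounded non-negative coefficient. One-sided bounds on backstepping errors are also familiar from nonovershooting control \cite{KB}.

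Section~\ref{sec:model} recalls the model, Section~\ref{sec:control} contains the feedback, the theorem and its proof, and Section~\ref{sec:conclusion} discusses the scope of the argument.

\section{Mosquito population modeling}\label{sec:model}
Let $F$ and $M_s$ be the densities of fertilized females and of sterile males, and let $u$ be the release rate. The state $(F,M_s)$ lies in $\mathbb{R}^+\times\mathbb{R}^+$, where $\mathbb{R}^+=[0,+\infty)$. Setting the aquatic phase and the wild males at equilibrium in a four-compartment model gives the reduced system \cite{ADPV19,ADPV22,CR}
\begin{equation}\label{eq:model}
\dot F=f(F,M_s):=g(F,M_s)-\delta_FF,\qquad \dot M_s=u-\delta_sM_s,
\end{equation}
where $\alpha(F):=\beta_EF/k+\nu_E+\delta_E$,
$$
g(F,M_s):=\frac{\nu(1-\nu)\beta_E^2\nu_E^2F^2}{\alpha(F)\big((1-\nu)\nu_E\beta_EF+\alpha(F)\delta_M\gamma_sM_s\big)},
$$
and $g(0,M_s):=0$. All parameters are positive: $\beta_E$ and $\nu_E$ are the oviposition and hatching rates, $\delta_E,\delta_M,\delta_F,\delta_s$ are death rates, $k$ is the capacity for eggs, $\gamma_s$ is the mating competitiveness of sterile males, and $\nu<1$ is the proportion of females at emergence. We keep the standing hypothesis of \cite{CR}.

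\begin{ass}\label{ass}
One has $\delta_s>\max\{\delta_F,\delta_M\}$ and $R_0:=\dfrac{\nu\beta_E\nu_E}{\delta_F(\nu_E+\delta_E)}>1$.
\end{ass}

With
$$
a:=\frac{1-\nu}{\nu\gamma_s\delta_M},\qquad b=b(F):=\frac{\nu\beta_E\nu_E}{\alpha(F)},
$$
the birth term takes a simpler form, from which two bounds can be read:
\begin{equation}\label{eq:g}
g=\frac{ab^2F^2}{abF+M_s},\qquad -\delta_FF\le f\le(b(F)-\delta_F)F.
\end{equation}
The function $b$ is smooth, positive and strictly decreasing. It equals $\delta_F$ at the persistence level $\bar F:=\frac{\nu\nu_Ek}{\delta_F}\big(1-\frac1{R_0}\big)>0$.

\section{Backstepping control}\label{sec:control}
We begin with the notion of stability and the feedback used in \cite{CR}.

\begin{deff}\label{def}
A locally Lipschitz feedback $u(F,M_s)$ \emph{globally positively exponentially stabilizes} \eqref{eq:model} with rate $\lambda>0$ if every solution starting in $\mathbb{R}^+\times\mathbb{R}^+$ exists and stays there for all $t\ge0$, and satisfies
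$$
F^2(t)+M_s^2(t)\le c_0e^{-\lambda t}\big(F^2(0)+M_s^2(0)\big)\qquad\forall t\ge0,
$$
with $c_0$ independent of the solution.
\end{deff}

Fix two levels $\hat F>F_2>\bar F$ and set
$$
\epsilon:=b(\hat F),\qquad \mu:=\delta_F-\epsilon,\qquad \sigma:=\delta_F-b(F_2).
$$
Since $b$ decreases, $0<\sigma<\mu<\delta_F$. The target for the sterile males is
$$
M_s^*(F):=Fh(F),\qquad h(F):=\frac{(1-\nu)\nu_E\beta_E^2k\,(\hat F-F)}{\gamma_s\delta_M\big(\beta_EF+k(\nu_E+\delta_E)\big)^2}.
$$
Note that $h$ is non-negative and decreasing on $[0,\hat F]$. The cross term is
$$
\pi(F,M_s):=\frac{g(F,M_s)-\epsilon F}{M_s-M_s^*(F)}\,F\qquad\text{for }M_s\ne M_s^*(F),
$$
completed by $\pi:=F\,\partial g/\partial M_s$ where $M_s=M_s^*(F)$, and by $\pi(0,0):=0$. Let $\mathrm{cut}_2(x,y)$ be $0$ if $x<0<y$, and $xy$ otherwise. Let $\chi$ be smooth and non-increasing, with $\chi=1$ on $[0,F_2]$ and $\chi=0$ on $[\hat F,+\infty)$. Given gains $\varrho$ and $\eta$, the feedback of \cite{CR} is $\tilde u^\star:=\chi(F)\,u_+^\star$, where
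\begin{equation}\label{eq:u}
u_+^\star:=(\delta_s-\eta)M_s+\eta M_s^*(F)-\varrho\pi+\mathrm{cut}_2\big((M_s^*)'(F),f\big).
\end{equation}

Our first statement shows how the shortage of sterile males acts on the females.

\begin{prop}\label{prop}
Let $w:=\epsilon F/(abF+M_s)$, with $w(0,0):=0$. Then
\begin{equation}\label{eq:w}
f=-\mu F+w\,\big(M_s^*(F)-M_s\big),\qquad \pi=-wF,
\end{equation}
and $0\le w\le1/a$ whenever $F\le\hat F$.
\end{prop}

\begin{proof}
Since $b/\epsilon-1=\beta_E(\hat F-F)/(k\alpha(F))$, we have $h=ab\,(b/\epsilon-1)$. Hence, by \eqref{eq:g}, for $F>0$,
$$
g-\epsilon F=\frac{F\big(abF(b-\epsilon)-\epsilon M_s\big)}{abF+M_s}=w\,(M_s^*-M_s).
$$
This gives both identities (differentiate in $M_s$ to obtain $\pi$ where $M_s=M_s^*$). They are trivial for $F=0$. Finally, $w\le\epsilon/(ab)$, and $b\ge\epsilon$ on $[0,\hat F]$.
\end{proof}

The next lemma contains everything that will be used about the feedback.

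\begin{lemma}\label{lem}
Let $\varrho\ge0$ and $\eta\in[\delta_F,\delta_s]$. Then $\tilde u^\star$ is locally Lipschitz on $\mathbb{R}^+\times\mathbb{R}^+$ and, for some constant $K$,
\begin{align}
0\le\tilde u^\star&\le(\delta_s-\eta)M_s+KF&&\text{for all }F\ge0,\label{eq:upper}\\
\tilde u^\star&\ge(\delta_s-\eta)M_s+\eta M_s^*+(M_s^*)'f&&\text{for }F\le F_2.\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
With $x^+:=\max\{x,0\}$, the truncation is a maximum:
$$
\mathrm{cut}_2(x,y)=\max\{xy,\;x^+y\}.
$$
The first entry, together with $\pi\le0$, gives \eqref{eq:lower}.

The second entry gives non-negativity. Indeed, for $F\le\hat F$ the number $x=(M_s^*)'=h+Fh'$ satisfies $x^+\le h$. Thus $x^+f\ge-\delta_FFh=-\delta_FM_s^*$ by \eqref{eq:g}, and
$$
u_+^\star\ge(\delta_s-\eta)M_s+(\eta-\delta_F)M_s^*\ge0.
$$
On the same strip, $h$, $w$, $(M_s^*)'$ and $f/F$ are bounded, so the last three terms of \eqref{eq:u} add up to at most $KF$. Since $0\le\chi\le1$ and $\chi=0$ off the strip, \eqref{eq:upper} follows.

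As for regularity, $\phi(x,y):=x^2/(x+y)$, with $\phi(0,0):=0$, is Lipschitz on $\mathbb{R}^+\times\mathbb{R}^+$, its partial derivatives lying in $[-1,1]$. Hence $g=\phi(abF,M_s)/a$ and $\pi=-\epsilon g/(ab^2)$ are locally Lipschitz, and so is $\tilde u^\star$.
\end{proof}

We can now prove the stabilization result. For $\varrho>0$ and $\eta\in(\delta_F,\delta_s)$ it is \cite[Theorem 2]{CR}.

\begin{theo}\label{theo}
Under Assumption~\ref{ass}, let $\hat F>F_2>\bar F$, $\varrho\ge0$ and $\eta\in[\delta_F,\delta_s]$. Then the feedback $\tilde u^\star$ is non-negative and globally positively exponentially stabilizes \eqref{eq:model}, with rate $\lambda=2\min\{\delta_F-\epsilon,\eta,\sigma\}=2\sigma$.
\end{theo}

\begin{proof}
The closed-loop field is locally Lipschitz and grows at most linearly, by \eqref{eq:g} and Lemma~\ref{lem}. Moreover, $\dot F=0$ on $\{F=0\}$ and $\dot M_s\ge0$ on $\{M_s=0\}$. Solutions are therefore global and non-negative.

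Recall that $\sigma<\mu<\eta$. By \eqref{eq:g}, $\dot F\le-\sigma F$ whenever $F\ge F_2$. Hence the first time $T\ge0$ at which $F\le F_2$ is finite, and
\begin{equation}\label{eq:T}
F(t)\le F(0)e^{-\sigma t}\ \text{ on }[0,T],\qquad F(t)\le F_2\ \text{ on }[T,+\infty).
\end{equation}

\emph{The shortage.} Let $z:=M_s^*(F)-M_s$. For $t\ge T$, \eqref{eq:lower} gives
$$
\dot z=(M_s^*)'f-\tilde u^\star+\delta_sM_s\le-\eta z.
$$
Since $z(T)\le M_s^*(F(T))\le h(0)F(T)$, we get $z(t)\le h(0)F(T)e^{-\eta(t-T)}$.

\emph{The females.} By Proposition~\ref{prop}, for $t\ge T$,
$$
\dot F=-\mu F+wz\le-\mu F+\frac{h(0)}{a}F(T)e^{-\eta(t-T)}.
$$
Multiplying by $e^{\mu(t-T)}$ and integrating, we obtain
\begin{equation}\label{eq:F}
F(t)\le CF(T)e^{-\mu(t-T)},\qquad C:=1+\frac{h(0)}{a(\eta-\mu)}.
\end{equation}
Together with \eqref{eq:T}, this gives $F(t)\le CF(0)e^{-\sigma t}$ for all $t\ge0$.

\emph{The sterile males.} By \eqref{eq:upper}, $\dot M_s\le-\eta M_s+KCF(0)e^{-\sigma t}$ for all $t\ge0$. Multiplying by $e^{\eta t}$ and integrating, we obtain
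$$
M_s(t)\le\Big(M_s(0)+\frac{KC}{\eta-\sigma}F(0)\Big)e^{-\sigma t}.
$$
The estimate of Definition~\ref{def} follows, with $c_0=2+C^2+2K^2C^2/(\eta-\sigma)^2$.
\end{proof}

The rate $\sigma$ came only from the initial phase $[0,T]$, and it can be improved at the cost of a larger constant.

\begin{corol}\label{cor}
Under the hypotheses of Theorem~\ref{theo}, its conclusion holds with the larger rate $\lambda=2(\delta_F-\epsilon)$.
\end{corol}

\begin{proof}
By \eqref{eq:g}, $\dot F\le-\mu F$ while $F\ge\hat F$. Before time $T$, the function $F$ decreases and spends at most a time $\tau:=\sigma^{-1}\ln(\hat F/F_2)$ in $[F_2,\hat F]$. Hence $F(t)\le e^{\mu\tau}F(0)e^{-\mu t}$ on $[0,T]$. By \eqref{eq:F}, $F(t)\le Ce^{\mu\tau}F(0)e^{-\mu t}$ for all $t\ge0$. Since $\mu<\eta$, the last step of the previous proof applies with $\mu$ in place of $\sigma$ and $Ce^{\mu\tau}$ in place of $C$.
\end{proof}

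\begin{remark}
The two proofs can be compared through \eqref{eq:w}. If $\chi$ is omitted and $\mathrm{cut}_2(x,y)$ is replaced by $xy$, the closed loop reads
$$
\dot F=-\mu F+wz,\qquad \dot z=-\eta z-\varrho wF.
$$
The coupling terms then cancel in $\frac{d}{dt}(\varrho F^2+z^2)=-2\varrho\mu F^2-2\eta z^2$. This is the computation behind \cite[Theorem 1]{CR}, and it needs $\varrho>0$ to control $F$. The truncation adds a non-positive term to $\dot z$. In the derivative of $z^2$ that term is multiplied by $z$, whose sign must then be discussed, as in \cite[Corollary 1]{CR}. In the proof above $z$ is never squared, so both that term and $-\varrho wF$ are simply discarded.
\end{remark}

\section{Conclusions and discussion}\label{sec:conclusion}
Global exponential stabilization of the reduced model by the feedback of \cite{CR} follows from three scalar inequalities, for $z$, $F$ and $M_s$, integrated in this order. The proof uses the feedback only through Lemma~\ref{lem}. Theorem~\ref{theo} and Corollary~\ref{cor} therefore hold for every locally Lipschitz law satisfying \eqref{eq:upper} and \eqref{eq:lower} with some $\eta\in[\delta_F,\delta_s]$. In particular, the cross term $\varrho\pi$ may be removed from the controller. All statements concern the reduced model with known parameters. The behaviour of this feedback on the four-compartment model and under parameter uncertainty, explored numerically in \cite{CR}, is not addressed here.

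\end{document}
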